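# ATL* Equivalence with Imperfect Information and Perfect Recall Is Undecidable for a Single Agent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether two finite game structures with imperfect information satisfy the same formulas of ATL\* (without past operators) when strategies have perfect recall. We prove that this problem is $\Pi^0_1$-complete already for a single agent, although model checking is decidable in that case. Under the *objective* semantics, this holds even if one structure is a fixed two-state game with perfect information and the other hides just one bit from the agent. We also classify all finite single-agent targets with perfect information: objective equivalence with the target is either decidable or $\Pi^0_1$-complete, according to a polynomial-time graph criterion. Under the *subjective* semantics, undecidability holds for a fixed target with 21 states. Consequently, in both semantics, no semi-decidable notion of bisimulation has the Hennessy-Milner property. Moreover, every equivalence-preserving reduction algorithm returns arbitrarily large models on inputs that are equivalent to one fixed small model.

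## 1. Introduction

Alternating-time Temporal Logic [1] describes what agents can enforce, whatever their opponents do. Verifying such properties is expensive, so one tries to replace a model by a smaller one that satisfies the same formulas. With perfect information this is well understood: equivalence for ATL\* coincides with alternating bisimilarity, which is decidable in polynomial time [2].

With imperfect information much less is known. Belardinelli, Condurache, Dima, Jamroga and Knapik [3] introduced a bisimulation that preserves ATL\* for memoryless strategies, and used it to reduce models of a voting protocol. They found the reductions by hand and asked whether this can be automated. They also showed that their bisimulation lacks the Hennessy-Milner (HM) property, that is, it separates some logically equivalent models. They proposed agents with recall as the next case to study.

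For coalitions with perfect recall one expects undecidability, since model checking is itself undecidable [7]. The case that matters for model reduction is the one where verification is possible. Its simplest instance is a single agent, such as a voter, a coercer or a controller, playing against the rest of the system.

In this paper we show that even there, no effective and complete method of reduction exists. Each formula can be checked, but agreement on all formulas cannot. The obstruction appears with one hidden bit and a target with two states. For the objective semantics, we determine exactly which perfect-information targets exhibit it.

### 1.1. Structure of the Paper and Technical Contributions

All results concern finite structures, one agent, deterministic strategies with perfect recall, and ATL\* with future operators only. Section 2 gives the definitions and Section 3 characterises objective equivalence with a perfect-information target. We then prove the following.

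1. **One hidden bit** (Section 4, Theorem 13). Objective equivalence with a fixed two-state perfect-information game is $\Pi^0_1$-complete. It remains so for inputs that hide a single bit, which is chosen in the first step and affects only the labelling.
2. **Dichotomy** (Section 5, Theorem 15). Each perfect-information target is either *narrow* or *wide*. Objective equivalence with it is decidable in the first case and $\Pi^0_1$-complete in the second.
3. **Subjective semantics** (Section 6, Theorem 17). Subjective equivalence with a fixed 21-state imperfect-information structure is $\Pi^0_1$-complete.

Section 7 derives the consequences for bisimulations and model reduction, and Section 8 concludes.

### 1.2. Related Work

**Bisimulations for ATL.** The closest result is due to Belardinelli, Dima, Malvone and Tiplea [4]. They give a perfect-recall bisimulation, with an HM theorem for a common knowledge semantics with a "yesterday" operator, and show that its existence is undecidable. That proof uses a two-agent coalition and builds on the undecidability of model checking. It therefore does not apply to a single agent, for whom model checking is decidable [5].

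Gardy and Deng [11] give an equivalence test for multi-agent systems with public actions. We consider the formulas of one fixed agent in structures with an unobserved step of the environment, and make no claim about their setting.

**Undecidability and refinement.** Alternating trace containment is decidable under perfect information [2]. Doyen and Soullard [8] use a generalisation of it to imperfect information and probabilities. Trace refinement of labelled Markov decision processes is undecidable [9], by a quantitative argument based on probabilistic automata. Our structures have no probabilities.

We borrow two ideas. Checking a computation by comparing several plays is familiar from distributed synthesis [12] and from synthesis for hyperproperties [10]. The fact that an objective modality behaves as if the current state were known underlies a counterexample in [3, Section 4.1].

## 2. The Formal Setting

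We follow [3], with perfect recall in place of memoryless strategies. The set $AP$ of atoms is fixed and finite.

### 2.1. Concurrent Game Structures

**Definition 1.** A *concurrent game structure with imperfect information* (iCGS) for an agent $a$ is a tuple $\mathcal G=\langle S,s_0,Act,\sim,d,succ,\pi\rangle$, where:

- $S$ is a finite set of states, with initial state $s_0$, and $Act$ is a finite set of actions;
- $\sim$ is an equivalence relation on $S$, the *indistinguishability relation*;
- $d(s)\subseteq Act$ is the non-empty set of actions enabled at $s$, and $s\sim s'$ implies $d(s)=d(s')$;
- $succ(s,x)\subseteq S$ is non-empty for each $x\in d(s)$;
- $\pi:S\to2^{AP}$ is the labelling.

It has *perfect information* if $\sim$ is the identity.

The agent picks $x$ and the *environment* picks a state in $succ(s,x)$. In a multi-agent iCGS, $succ(s,x)$ collects all responses of the other agents. Conversely, the nondeterminism can be assigned to a second agent. So our results are statements about the $A$-formulas of [3] for $A=\{a\}$, and they also hold for deterministic two-agent structures.

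A *(uniform) strategy* is a function $\sigma:S^+\to Act$ that returns an action enabled at the last state, and agrees on sequences of equal length that are pointwise indistinguishable. The set $out_{obj}(s,\sigma)$ consists of the infinite runs $s=t_0,t_1,\dots$ with $t_{i+1}\in succ(t_i,\sigma(t_0\dots t_i))$ for all $i$. We put $out_{subj}(s,\sigma)=\bigcup_{s'\sim s}out_{obj}(s',\sigma)$. Under perfect information the two sets coincide and we write $out$.

### 2.2. Alternating-Time Temporal Logic

**Definition 2.** State formulas $\varphi$ and path formulas $\psi$ are given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\to\varphi\mid\langle\!\langle a\rangle\!\rangle\psi,\qquad \psi::=\varphi\mid\neg\psi\mid\psi\to\psi\mid \mathsf X\psi\mid\psi\,\mathsf U\,\psi .$$
For $x\in\{obj,subj\}$, we have $s\models_x\langle\!\langle a\rangle\!\rangle\psi$ iff, for some strategy $\sigma$, every run in $out_x(s,\sigma)$ satisfies $\psi$. The other clauses are those of CTL\*.

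These are the usual objective and subjective semantics [3, 6]. We write $s\equiv_x s'$ if $s$ and $s'$ satisfy the same state formulas, and $\mathcal G\equiv_x\mathcal G'$ if their initial states do.

**Proposition 3.** *For both semantics, equivalence of iCGS is in $\Pi^0_1$, that is, its complement is recursively enumerable.*

*Proof.* Objective model checking is decidable under hierarchical observation [5, Theorem 10], hence for one agent. The algorithm proceeds bottom-up and solves an LTL game with imperfect information from each state. For the subjective semantics, start that game with a step in which the environment picks an indistinguishable state. Inequivalence is detected by enumerating formulas. ∎

### 2.3. Perfect-Information Targets

In a perfect-information iCGS $\mathcal U$, with state set $U$ and initial state $u_0$, call the sets $succ(u,x)$ the *moves* at $u$. We identify actions with moves. "Reachable" always means reachable in zero or more steps.

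**Definition 4.** $\mathcal U$ is *reduced* if all states are reachable from $u_0$, distinct states are inequivalent, and no move is properly contained in another move at the same state.

By [2], an equivalent reduced structure can be computed in polynomial time. One takes the quotient by alternating bisimilarity, keeps the minimal moves, and drops unreachable states. From now on, $\mathcal U$ is reduced.

**Definition 5.** A *choice state* is a state with at least two moves. A state is *live* if a choice state is reachable from it. It is *persistent* if a live state lying on a cycle is reachable from it.

$\mathcal U$ is *wide* if some move at some state $u$ contains distinct states $v,v'$ such that $u$ is reachable from $v$ and $v'$ is persistent. Otherwise $\mathcal U$ is *narrow*.

**Example 1.** The *token game* $\mathcal T$ has states $0$ and $1$. The initial state is $0$, and the atom $p$ holds only at $1$. The only move at $0$ is $\{0,1\}$, and the moves at $1$ are $\{0\}$ and $\{1\}$. Thus the agent selects the next state at $1$, and the environment selects it at $0$. The game is reduced. It is wide, by taking $u=v=0$ and $v'=1$.

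**Example 2.** Consider an election official and three differently labelled states $wait$, $cast$, $pub$. The only move at the initial state $wait$ is $\{wait,cast\}$, so the voter may delay her ballot. The moves at $cast$ are $\{cast\}$ and $\{pub\}$, so the official may delay publication. The state $pub$ is a sink. This game is wide. It becomes narrow if either party loses the option to delay.

## 3. Certificates of Equivalence

In Sections 3–5 the semantics is objective, and we write $\equiv$ for $\equiv_{obj}$.

### 3.1. A Characterisation

Let $\rho$ be a partial map from the states of $\mathcal G$ to $U$. A strategy $\tau$ of $\mathcal G$ *follows* a strategy $\sigma$ of $\mathcal U$ from $s$ if every run in $out_{obj}(s,\tau)$ stays in $dom(\rho)$ and is mapped by $\rho$ into $out(\rho(s),\sigma)$.

**Definition 6.** The map $\rho$ is a *certificate* if, for every $s\in dom(\rho)$:

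- (C1) $s$ and $\rho(s)$ have the same label;
- (C2) for every $x\in d(s)$, some move at $\rho(s)$ is a subset of $\rho(succ(s,x))$;
- (C3) every strategy of $\mathcal U$ is followed from $s$ by some strategy of $\mathcal G$.

**Lemma 7.**

1. *If $\rho$ is a certificate, then $s\equiv\rho(s)$ for all $s\in dom(\rho)$.*
2. *The partial map that sends a state of $\mathcal G$ to the equivalent state of $\mathcal U$, when there is one, is a certificate.*

*Hence $\mathcal G\equiv\mathcal U$ iff some certificate maps $s_0$ to $u_0$.*

*Proof.* (1) We use induction on state formulas. Only $\langle\!\langle a\rangle\!\rangle\psi$ needs an argument. By the induction hypothesis, a run within $dom(\rho)$ and its image agree on $\psi$. So if the formula holds at $\rho(s)$, it holds at $s$ by (C3).

Conversely, let $\tau$ witness the formula at $s$. We define a strategy $\sigma$ from $\rho(s)$ that maintains a *lift* of the current history, namely a preimage $h$ under $\rho$ that starts at $s$ and is consistent with $\tau$. By (C2), $\sigma$ can play a move contained in $\rho(succ(last(h),\tau(h)))$. Whichever successor is chosen, the lift can be extended. Every outcome of $\sigma$ is then the image of an outcome of $\tau$, so it satisfies $\psi$.

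(2) Both structures are finite. So for each $u\in U$ there is a formula $\chi_u$ that holds, in both structures, exactly at the states equivalent to $u$. Condition (C1) is clear.

For (C2), let $Y=U\setminus\rho(succ(s,x))$. The formula $\langle\!\langle a\rangle\!\rangle\mathsf X\bigwedge_{v\in Y}\neg\chi_v$ holds at $s$, hence at $\rho(s)$.

For (C3), fix $\sigma$ and put
$$\psi_{\sigma,n}=\bigvee_{v_0\dots v_n}\ \bigwedge_{t\le n}\mathsf X^t\chi_{v_t},$$
where $v_0\dots v_n$ ranges over the prefixes of runs in $out(\rho(s),\sigma)$. The formula $\langle\!\langle a\rangle\!\rangle\psi_{\sigma,n}$ holds at $\rho(s)$, hence at $s$. Its witnesses at $s$ form a non-empty closed subset of the compact space of strategies, and these sets decrease with $n$. Any strategy in their intersection follows $\sigma$. ∎

### 3.2. Hiding a Track

Our hard instances run several copies of $\mathcal U$ side by side. The agent sees all of them, but does not know which one supplies the labels.

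**Definition 8.** A *$k$-track game over $\mathcal U$* is a perfect-information iCGS $\mathcal H$, with state set $H$ and initial state $h_0$, together with maps $\rho_1,\dots,\rho_k:H\to U$ called *tracks*. We require that $\rho_r(h_0)=u_0$ and that, for all $h$ and $r$,
$$\{\rho_r(succ(h,x)) : x\in d(h)\}\ \text{ is the set of moves at }\rho_r(h).$$
A strategy $\tau$ of $\mathcal H$ *serves* a strategy $\sigma$ of $\mathcal U$ if $\rho_r(\lambda)\in out(u_0,\sigma)$ for all $\lambda\in out(h_0,\tau)$ and all $r$.

The iCGS $\mathit{Hide}(\mathcal H)$ has an initial state $\iota$ and states $(h,r)$ for $h\in H$ and $1\le r\le k$. The classes of $\sim$ are $\{\iota\}$ and the sets $\{h\}\times\{1,\dots,k\}$.

- The state $(h,r)$ has the label of $\rho_r(h)$ and the actions of $h$, with $succ((h,r),x)=succ(h,x)\times\{r\}$.
- The state $\iota$ has the label of $u_0$ and the actions of $h_0$, with $succ(\iota,x)=succ(h_0,x)\times\{1,\dots,k\}$.

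**Lemma 9.** *$\mathit{Hide}(\mathcal H)\equiv\mathcal U$ iff every strategy of $\mathcal U$ is served by some strategy of $\mathcal H$.*

*Proof.* Put $\rho(\iota)=u_0$ and $\rho(h,r)=\rho_r(h)$. Conditions (C1) and (C2) hold everywhere.

Condition (C3) holds at each $(h,r)$. Indeed, for this fixed $r$, the agent can always choose an action whose image on track $r$ is the move prescribed by $\sigma$. This choice depends only on what she observes. So the restriction of $\rho$ to the non-initial states is a certificate, and $(h,r)\equiv\rho_r(h)$.

Uniform strategies from $\iota$ are just strategies of $\mathcal H$ from $h_0$. Hence (C3) at $\iota$ says that every $\sigma$ is served. If this holds, Lemma 7(1) gives the equivalence. Conversely, if $\iota\equiv u_0$, then $\rho$ is the map of Lemma 7(2), so it satisfies (C3) at $\iota$. ∎

## 4. Undecidability under the Objective Semantics

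Given a Turing machine $M$ and a wide target $\mathcal U$, we build a game $\mathcal H_M$ in which all strategies are served iff $M$ does not halt. Each strategy of $\mathcal U$ encodes a function. In order to serve it, the agent must either avoid exhibiting a complete pair of values, or exhibit a pair showing that the function is not a halting computation.

### 4.1. Computations as Functions

Let $M$ be deterministic, with a one-way infinite tape that is initially blank. The usual tableau construction gives an alphabet $\Sigma$ containing $\#$, $\mathit{start}$ and $\square$, a set of *halting* symbols, and a local rule $\Phi:\Sigma^3\to\Sigma$. For $n\ge4$, define a sequence $c^n$ by
$$c_0\dots c_{n-1}=\#\,\mathit{start}\,\square^{\,n-3}\,\#,\qquad c_{i+n}=\Phi(c_i,c_{i+1},c_{i+2}).$$
It lists the successive configurations on $n-2$ cells, separated by $\#$. A head that moves onto $\#$ disappears. If $M$ halts, then $c^n$ contains a halting symbol for all large $n$. Otherwise it contains none, for any $n$.

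Let $m=|\Sigma|^3$ and number the triples in $\Sigma^3$ from $0$ to $m-1$. For $j\in\mathbb N$, put $n(j)=j-(j\bmod m)$, and let $t(j)=(t_1(j),t_2(j),t_3(j))$ be the triple numbered $j\bmod m$. Let $R$ be the set of tuples $(i,j,i',j')\in\mathbb N^4$ satisfying the following conditions.

- (R1) If $i=0$, then $j\ge m$. If in addition $j'>0$ and $i'<n(j)$, then $t_1(j')$ is the symbol at position $i'$ of $\#\,\mathit{start}\,\square^{\,n(j)-3}\,\#$, counting from $0$.
- (R2) If $i'=i+1$ and $j,j'>0$, then $n(j')=n(j)$, $t_1(j')=t_2(j)$ and $t_2(j')=t_3(j)$.
- (R3) If $i'=i+n(j)$ and $j,j'>0$, then $t_1(j')=\Phi(t(j))$.
- (R4) If $i'=i+1$, $j>0$ and $j'=0$, then $t_1(j)$ is halting.

A *solution* is a function $f:\{0,\dots,N\}\to\mathbb N$ such that $f(N)=0$, $f(i)>0$ for $i<N$, and $(i,f(i),i',f(i'))\in R$ for all $i,i'\le N$.

**Lemma 10.** *A solution exists iff $M$ halts. Moreover, one can construct a finite automaton that reads two words $\alpha^i\beta\gamma^j\delta$ and $\alpha^{i'}\beta\gamma^{j'}\delta$ synchronously, the shorter one padded, and accepts iff $(i,j,i',j')\in R$.*

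*Proof.* Suppose $M$ halts. Take a large multiple $n$ of $m$, and let $N-1$ be the position of a halting symbol in $c^n$. For $i<N$, let $f(i)$ be $n$ plus the number of the triple $(c_i,c_{i+1},c_{i+2})$. With $f(N)=0$, this is a solution.

Conversely, let $f$ be a solution. By (R1), $N\ge1$ and $n:=n(f(0))\ge m\ge4$. Put $c_i=t_1(f(i))$ for $i<N$. By (R2), $n(f(i))=n$ for all $i<N$, and $t(f(i))=(c_i,c_{i+1},c_{i+2})$ whenever $i+2<N$. By (R1) and (R3), $c_0\dots c_{N-1}$ is a prefix of $c^n$. By (R4), its last symbol is halting. So $M$ halts.

The automaton computes $j$ and $j'$ modulo $m$. Every remaining test compares two of the numbers $0,i,i',i+j,i'+j'$ up to an offset of at most $2m$. For example, given $i'=i+1$, the test $n(j')=n(j)$ reads
$$(i'+j')-(j'\bmod m)=(i+j)-(j\bmod m)+1.$$
These numbers are marked in the input by its beginning and by the letters $\beta$ and $\delta$. Bounded counters therefore suffice. ∎

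### 4.2. Functions as Strategies

A *step* of $\mathcal U$ from $u$ is a pair $(X,v)$, where $X$ is a move at $u$ and $v\in X$. A *path* is a sequence of consecutive steps. A path from $u_0$ is *consistent* with $\sigma$ if each of its moves is the one $\sigma$ prescribes after the states visited so far.

Two paths from the same state *conflict* if they differ at some step, and the first such step uses different moves. Conflicting paths cannot be consistent with the same strategy. On the other hand, any set of pairwise non-conflicting paths from $u_0$ is consistent with a single strategy. Indeed, two of these paths that have visited the same states must use the same next move.

**Lemma 11.** *Let $\mathcal U$ be wide. There are a path $\eta$ from $u_0$ and paths $\alpha,\beta,\gamma,\delta$ of a common length $\ell\geq1$ with the following properties.*

1. *Every $\eta\alpha^i\beta\gamma^j\delta$ is a path, and $\delta$ contains a step from a choice state.*
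2. *For every $f:\mathbb N\to\mathbb N$ there is a strategy $\sigma_f$ such that $\eta\alpha^\omega$ and all paths $\eta\alpha^i\beta\gamma^{f(i)}\delta$ are consistent with $\sigma_f$, while $\eta\alpha^i\beta\gamma^j\delta$ is inconsistent with it whenever $j<f(i)$.*

*Proof.* Let a move $X$ at $u$ and states $v,v'\in X$ witness wideness. Let $\eta$ lead to $u$, and let $\alpha_0$ be a cycle at $u$ whose first step is $(X,v)$.

Choose a live state $y$ that lies on a cycle and is reachable from $v'$. If possible, choose it to be a choice state. Let $\gamma_0$ be a cycle at $y$, and let $\beta_0$ be a path from $u$ to $y$ whose first step is $(X,v')$.

Take a common multiple $\ell$ of $|\alpha_0|$ and $|\gamma_0|$ that is at least $|\beta_0|+|U|$. Let $\alpha$ be the power of $\alpha_0$ of length $\ell$. Write $\beta_0\gamma_0^\omega=\beta\gamma^\omega$ with $|\beta|=|\gamma|=\ell$.

We next define paths $\delta,\delta'$ of length $\ell$ from the end of $\beta$, such that $\delta'$ conflicts with $\delta$ but not with $\gamma$.

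- Suppose $y$ is a choice state. Put $\delta'=\gamma$. Let $\delta$ agree with $\gamma$ until it first reaches $y$, take a different move there, and continue arbitrarily.
- Otherwise, by the choice of $y$, no state of $\gamma$ is a choice state. So $\gamma$ conflicts with no path. Let $\delta$ and $\delta'$ share a shortest path to a choice state, take different moves there, and continue arbitrarily.

Property 1 holds in both cases. Given $f$, consider the paths
$$\eta\alpha^\omega,\qquad \eta\alpha^i\beta\gamma^{f(i)}\delta\quad(i\in\mathbb N),\qquad \eta\alpha^i\beta\gamma^j\delta'\quad(i\in\mathbb N,\ j<f(i)).$$
Two of them with different numbers of $\alpha$'s first differ by $(X,v)$ versus $(X,v')$, so they do not conflict. For two with the same $i$, the shorter ends with $\delta'$ where the longer has $\gamma$, so they do not conflict either.

Let $\sigma_f$ be consistent with all these paths. For $j<f(i)$, the path $\eta\alpha^i\beta\gamma^j\delta$ conflicts with $\eta\alpha^i\beta\gamma^j\delta'$. It is therefore inconsistent with $\sigma_f$. ∎

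In Example 2, the paths $\alpha,\beta,\gamma,\delta$ can be single steps: wait, cast, delay, publish. Then $\sigma_f$ delays publication for $f(i)$ steps when the voter has waited for $i$ steps.

### 4.3. The Monitored Game

We define $\mathcal H_M$ in two versions. The first has $k=4$ tracks and works for any wide $\mathcal U$. The second has $k=2$ tracks and works for $\mathcal U=\mathcal T$.

**States and actions.** A state is a tuple $(u_1,\dots,u_k,q,c)$, and $\rho_r$ returns $u_r\in U$. Here $q$ is a state of a deterministic finite automaton, the *monitor*, and $c\in\{0,1\}$ is a *coin*. Initially all tracks are at $u_0$, the monitor is in its initial state, and $c=0$.

An action consists of a move $X_r$ at $u_r$ for each $r$, together with two letters $b_1,b_2\in\{\alpha,\beta,\gamma,\delta\}$. The environment then chooses, independently, a state $v_r\in X_r$ for each $r$ and a new coin. The monitor reads $b_1,b_2$ and the steps $(X_1,v_1),(X_2,v_2)$. It does not read the coin.

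**Announcements.** After the first $|\eta|$ steps, time is divided into rounds of $\ell$ steps. The *announcement* on track $r\in\{1,2\}$ is the word of letters $b_r$ chosen at the first steps of the rounds, up to and including the first $\delta$.

We say that the agent *announces* a word if it is a prefix of the announcement. A track *plays* a path if that path is a prefix of the track's sequence of steps.

The monitor enters an absorbing state, the *alarm*, as soon as one of (A0)–(A3) occurs on track 1 or on track 2, or (A4) occurs.

- (A0) The agent announces a word that is not a prefix of any word in $\alpha^*\beta\gamma^*\delta$.
- (A1) She announces $\alpha^{i+1}$, and the track plays $\eta\alpha^i\beta\delta$.
- (A2) She announces $\alpha^i\beta\gamma^{j+1}$, and the track plays $\eta\alpha^i\beta\gamma^j\delta$.
- (A3) She announces $\alpha^i\beta\gamma^j\delta$, and the track plays $\eta\alpha^i\beta\gamma^j$ followed by a path that conflicts with $\delta$.
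- (A4) She announces $\alpha^i\beta\gamma^j\delta$ on track 1 and $\alpha^{i'}\beta\gamma^{j'}\delta$ on track 2, with $(i,j,i',j')\in R$.

Conditions (A0)–(A3) compare announcements and steps round by round, with a delay of at most two rounds. They are therefore regular. Condition (A4) is regular by Lemma 10. So the monitor can be computed from $M$.

**Penalty.** All actions are enabled, with one exception that applies only in the alarm state.

- For $k=4$: if $u_3=u_4$ is a choice state, the agent must choose $X_3\ne X_4$.
- For $k=2$: if $u_1=u_2=1$, she must choose $X_1=X_2$ when $c=0$, and $X_1\neq X_2$ when $c=1$.

Neither penalty excludes any move on a single track. Hence $\mathcal H_M$ is a $k$-track game over $\mathcal U$.

**Proposition 12.** *In both versions, every strategy of $\mathcal U$ is served in $\mathcal H_M$ iff $M$ does not halt.*

*Proof.* **Suppose $M$ does not halt**, and fix $\sigma$. Let $f(i)\in\mathbb N\cup\{\infty\}$ be the least $j$ such that $\eta\alpha^i\beta\gamma^j\delta$ is consistent with $\sigma$. Let $N\in\mathbb N\cup\{\infty\}$ be the least $i$ with $f(i)=0$. For finite $i\le N$, put $w_i=\alpha^i\beta\gamma^{f(i)}\delta$, to be read as $\alpha^i\beta\gamma^\omega$ if $f(i)=\infty$.

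The agent plays $\sigma$ on every track, and fixes her announcements in advance as follows.

- If $N=\infty$, she announces $\alpha^\omega$ on both tracks.
- If $N<\infty$ and $f(i)=\infty$ for some $i\le N$, she announces $w_i$ on both tracks.
- Otherwise $f$ is finite on $\{0,\dots,N\}$, and by Lemma 10 it is not a solution. So there are $i,i'\le N$ with $(i,f(i),i',f(i'))\notin R$. She announces $w_i$ on track 1 and $w_{i'}$ on track 2.

By these choices, (A0) and (A4) never occur. Each track plays only paths consistent with $\sigma$. So (A1) is excluded by the minimality of $N$, and (A2) by the minimality of $f(i)$. Finally, (A3) is excluded because the announced path is itself consistent with $\sigma$.

The alarm is never raised, so the penalty never applies. This strategy serves $\sigma$.

**Suppose $M$ halts.** Take a solution $f$ on $\{0,\dots,N\}$ and extend it arbitrarily to $\mathbb N$. Assume, for a contradiction, that some $\tau$ serves $\sigma_f$.

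After any history consistent with $\tau$, the move $X_r$ chosen on track $r$ is contained in the move prescribed by $\sigma_f$. Since $\mathcal U$ is reduced, the two are equal. So $\tau$ plays $\sigma_f$ on every track. In particular, the environment can make each track play any path consistent with $\sigma_f$, independently of the other tracks.

We first show that the environment can raise the alarm. Put $w_i=\alpha^i\beta\gamma^{f(i)}\delta$ for $i\le N$. On each of tracks 1 and 2, the environment plays $\eta$. It then plays in each round the path just announced, as long as the announcement is a prefix of one of $w_0,\dots,w_N$. This is possible by Lemma 11.

Suppose the announcement on some track ceases to be such a prefix. Either (A0) occurs, or the offending letter is one of the following.

- It is $\alpha$ after $\alpha^N$. As $f(N)=0$, the environment can play $\beta\delta$, which causes (A1).
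- It is $\gamma$ after $\alpha^i\beta\gamma^{f(i)}$. The environment plays $\delta$, which causes (A2).
- It is $\delta$ after $\alpha^i\beta\gamma^j$ with $j<f(i)$. The environment follows $\delta$ as long as the agent's moves agree with it. Since $\eta\alpha^i\beta\gamma^j\delta$ is inconsistent with $\sigma_f$, some move disagrees, which causes (A3).

If this happens on neither track, then after finitely many rounds the announcements are $w_i$ and $w_{i'}$ for some $i,i'\le N$. Since $f$ is a solution, (A4) occurs. So the alarm is raised in every case.

It remains to use the penalty.

*Version $k=4$.* Until the alarm is raised, the environment keeps tracks 3 and 4 on $\eta\alpha^\omega$. It then continues both along $\eta\alpha^i\beta\gamma^{f(i)}\delta$, for an $i$ so large that the end of $\eta\alpha^i$ is still ahead. Inside $\delta$, the two tracks reach a choice state with identical histories. There $\sigma_f$ prescribes equal moves, which the penalty forbids.

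*Version $k=2$.* Once the alarm is raised, the environment can reach $(u_1,u_2)=(1,1)$. From $(0,0)$ it goes there directly. From $(0,1)$ or $(1,0)$ it copies the agent's choice to the other track, reaching $(1,1)$ or $(0,0)$.

In the step that enters $(1,1)$, either value of the coin can be chosen without affecting the tracks or the monitor. The strategy $\sigma_f$ prescribes the same pair of moves for both values. For one of the two values, the penalty forbids that pair.

In both versions we have a contradiction, so $\sigma_f$ is not served. ∎

**Theorem 13.** *Deciding whether a finite single-agent iCGS $\mathcal G$ satisfies $\mathcal G\equiv_{obj}\mathcal T$ is $\Pi^0_1$-complete. Hardness holds for the structures $\mathit{Hide}(\mathcal H)$ with two tracks, in which the agent observes everything except one bit.*

*Proof.* Membership is Proposition 3. By Lemma 9 and Proposition 12, $\mathit{Hide}(\mathcal H_M)\equiv_{obj}\mathcal T$ iff $M$ does not halt. ∎

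Both parameters are optimal. Without hidden information the problem is decidable [2]. A one-state target is narrow, so it falls on the decidable side of the next section.

## 5. The Dichotomy

We now show that wideness is the only source of undecidability for perfect-information targets. In a narrow game, a strategy makes boundedly many decisions at each time, so it can be written as an infinite word.

**Lemma 14.** *Let $\mathcal U$ be narrow, with $n$ states. For every strategy $\sigma$, state $u$ and time $t$, at most $w=n^{2n}$ prefixes $v_0\dots v_t$ of runs in $out(u,\sigma)$ end in a live state.*

*Proof.* The prefixes that end in a persistent state form a tree, since every predecessor of a persistent state is persistent. Suppose a node ending in $z$ has two children in this tree, ending in $v$ and $v'$. Both states belong to one move at $z$, and both are persistent. By narrowness, $z$ is reachable from neither.

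Hence each branch contains at most $n$ branching nodes. Each level of the tree therefore has at most $n^n$ nodes.

Now let $v_t$ be live and $t\ge n$. The states $v_{t-n},\dots,v_t$ are all live and two of them coincide, so $v_{t-n}$ is persistent. This leaves at most $n^n\cdot n^n$ possible prefixes. For $t<n$ the bound is immediate. ∎

**Theorem 15.** *Let $\mathcal U$ be a reduced finite single-agent iCGS with perfect information. The problem of deciding, for a finite single-agent iCGS $\mathcal G$, whether $\mathcal G\equiv_{obj}\mathcal U$ is*

1. *decidable if $\mathcal U$ is narrow;*
2. *$\Pi^0_1$-complete if $\mathcal U$ is wide.*

*Which case holds is decidable in polynomial time.*

*Proof.* The last claim is clear from Definition 5. Item 2 follows from Proposition 3, Lemma 9 and the four-track version of Proposition 12.

For item 1 we use Lemma 7. There are finitely many partial maps $\rho$, and (C1) and (C2) are finite checks. So it suffices to decide (C3) for a given $\rho$ and a given $s\in dom(\rho)$.

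*Strategies as words.* An *instruction* $z$ assigns to each pair $(u,m)\in U\times\{1,\dots,w\}$ a move $X_z(u,m)$ at $u$. It also assigns to each $v\in X_z(u,m)$ a number $next_z(u,m,v)\in\{1,\dots,w\}$. Let $Z$ be the finite set of instructions.

A word $\zeta\in Z^\omega$ defines a strategy $\sigma_\zeta$ from $\rho(s)$. This strategy keeps a number, initially $1$. At time $t$ it uses $\zeta_t$ to select its move and to update the number.

Every strategy $\sigma$ has the same outcomes from $\rho(s)$ as some $\sigma_\zeta$. To see this, number injectively, at each time, the prefixes of outcomes that end in a live state. This is possible by Lemma 14. Let the instructions copy $\sigma$ and this numbering. The numbers of the other prefixes do not matter, because a non-live state has one move and only non-live successors.

So (C3) holds at $s$ iff every $\sigma_\zeta$ is followed from $s$.

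*Following a word.* We use the knowledge construction of [13]. A *belief* is a non-empty set $B\subseteq dom(\rho)\times\{1,\dots,w\}$ whose states lie in one class of $\sim$. An enabled action $x$ is *safe* for $B$ and $z$ if, for all $(e,m)\in B$,
$$succ(e,x)\subseteq dom(\rho)\quad\text{and}\quad\rho(succ(e,x))\subseteq X_z(\rho(e),m).$$
The *successors* of $B$ under $x$ and $z$ are then obtained by splitting the set
$$\{(e',\,next_z(\rho(e),m,\rho(e'))) : (e,m)\in B,\ e'\in succ(e,x)\}$$
according to the class of $e'$.

We claim that $\sigma_\zeta$ is followed from $s$ iff there are sets of beliefs $W_0,W_1,\dots$ such that:

- $\{(s,1)\}\in W_0$;
- every $B\in W_t$ has an action that is safe for $\zeta_t$ and all of whose successors lie in $W_{t+1}$.

Given a strategy that follows $\sigma_\zeta$, let $W_t$ consist of the beliefs that arise under it at time $t$. Conversely, given the sets $W_t$, the agent computes her belief from her observations and always plays such an action. This defines a uniform strategy that follows $\sigma_\zeta$.

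The claim says that $\sigma_\zeta$ is followed iff $\zeta$ has an infinite run in a finite nondeterministic automaton whose states are sets of beliefs. By König's lemma, all $\zeta\in Z^\omega$ have an infinite run iff all finite words have a run. The subset construction decides this. ∎

## 6. The Subjective Semantics

Under the subjective semantics, a nested modality sees all tracks at once, so Lemma 9 does not apply. We add two decoy tracks that make nested modalities uninformative. An early label lets the outermost modality ignore the decoys.

Let $\mathcal H$ be a two-track game over $\mathcal T$. Assume that each state $h$ carries a coin $c(h)$, and that both values of the coin occur in every set $succ(h,x)$. The game $\mathcal H_M$ has this property. So does the four-state game $\mathcal H_{\mathcal T}$, which is $\mathcal T$ together with a freely chosen coin, and whose two tracks both return the state of $\mathcal T$.

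The iCGS $\mathit{Mask}(\mathcal H)$ has an initial state $\iota$, and states $(\bullet,r)$ and $(h,r)$ for $h\in H$ and $r\in\{1,2,3,4\}$. The agent observes everything except $r$.

- The only action at $\iota$ leads to the four states $(\bullet,r)$. The atom $p$ is false at $\iota$.
- The state $(\bullet,r)$ has the actions of $h_0$, with successors $succ(h_0,x)\times\{r\}$. The atom $p$ is true there iff $r\le2$.
- The state $(h,r)$ has the actions of $h$, with successors $succ(h,x)\times\{r\}$. For $r=1,2,3,4$, the value of $p$ there is $\rho_1(h)$, $\rho_2(h)$, $c(h)$, $1-c(h)$, respectively.

Put $\widehat{\mathcal T}=\mathit{Mask}(\mathcal H_{\mathcal T})$. It has $1+4+16=21$ states.

**Lemma 16.** *$\mathit{Mask}(\mathcal H)\equiv_{subj}\widehat{\mathcal T}$ iff every strategy of $\mathcal T$ is served in $\mathcal H$.*

*Proof.* For a strategy $\tau$ of $\mathcal H$ or of $\mathcal H_{\mathcal T}$, let $L(\tau)$ be the set of runs of $\mathcal T$ that appear on either track of an outcome of $\tau$. Thus $\tau$ serves $\sigma$ iff $L(\tau)\subseteq out(0,\sigma)$. In $\mathcal H_{\mathcal T}$, every $\sigma$ is served.

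In both games, every $L(\tau)$ contains some $out(0,\sigma)$. This follows from the lifting argument of Lemma 7(1), applied to track 1.

Assume that every $\sigma$ is served in $\mathcal H$. Then for every strategy $\tau$ of either game, there is a strategy $\tau'$ of the other with $L(\tau')\subseteq L(\tau)$.

The *colour* of a state consists of its value of $p$ and its kind: $\iota$, $(\bullet,r)$ or $(h,r)$. We show by induction on formulas that states of equal colour, in either structure, satisfy the same state formulas. Consider $\langle\!\langle a\rangle\!\rangle\psi$. By the induction hypothesis, the truth of $\psi$ on a run depends only on its sequence of colours.

From a state $(h,r)$, the subjective outcomes of *any* strategy display all sequences of values of $p$. Indeed, one of $(h,3)$ and $(h,4)$ has the desired first value, and the coin supplies the others. So the formula has the same truth value at all states of this kind, in both structures.

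From $\iota$ or $(\bullet,r)$, a uniform strategy amounts to a strategy $\tau$ of the underlying game.

- After $(\bullet,1)$ or $(\bullet,2)$, its outcomes display exactly the members of $L(\tau)$, without their initial $0$.
- After $(\bullet,3)$ or $(\bullet,4)$, they display all sequences.

The set of colour sequences is therefore a monotone function of $L(\tau)$, and this function is the same in both structures. Replacing $\tau$ by $\tau'$ transfers a witness in either direction. This completes the induction.

Conversely, suppose some $\sigma$ is not served in $\mathcal H$. By compactness, there is an $n$ such that no strategy of $\mathcal H$ keeps both tracks within the outcomes of $\sigma$ for $n$ steps. Put $\chi_1=p$, $\chi_0=\neg p$ and
$$\psi=\bigvee_{v_0\dots v_n}\ \bigwedge_{1\le t\le n}\mathsf X^t\chi_{v_t},$$
where $v_0\dots v_n$ ranges over the prefixes of runs in $out(0,\sigma)$. Then $\langle\!\langle a\rangle\!\rangle\mathsf X(p\to\psi)$ holds in $\widehat{\mathcal T}$ and fails in $\mathit{Mask}(\mathcal H)$. ∎

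Together with Propositions 3 and 12, this gives our third theorem.

**Theorem 17.** *Deciding whether a finite single-agent iCGS $\mathcal G$ satisfies $\mathcal G\equiv_{subj}\widehat{\mathcal T}$ is $\Pi^0_1$-complete. Hardness holds for structures that hide only two bits, chosen in the first step.*

**Remark 18.** Perfect recall can also be defined on the tree unfolding from the initial state, as suggested in [3]. Nested modalities are then evaluated at histories. Our undecidability results and Theorem 15 are unaffected.

For the objective semantics without past operators, truth at a history depends only on its last state. The same holds for the subjective semantics in $\mathit{Mask}(\mathcal H)$. There the agent never learns anything about $r$, so the histories indistinguishable from a given one end in exactly the states of one class of $\sim$.

## 7. Consequences for Bisimulations and Model Reduction

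In this section, $(\mathcal V,x)$ is either $(\mathcal U,obj)$ for a wide $\mathcal U$, or $(\widehat{\mathcal T},subj)$.

**Corollary 19 (No effective HM theorem).** *Let $\mathcal B$ be a recursively enumerable relation between finite single-agent iCGS that is contained in $\equiv_x$. Then there is a $\mathcal G\equiv_x\mathcal V$ with $(\mathcal G,\mathcal V)\notin\mathcal B$.*

*Proof.* Otherwise the $\Pi^0_1$-complete set $\{\mathcal G:\mathcal G\equiv_x\mathcal V\}$ would be recursively enumerable. ∎

This applies to every sound notion of bisimulation that is witnessed by finite, effectively checkable objects. It makes no difference whether these objects relate states, knowledge sets or automata over histories.

**Corollary 20 (No size guarantee for reductions).** *Let $red$ be an algorithm that maps every finite single-agent iCGS to an $\equiv_x$-equivalent one. For every $n$ there is a $\mathcal G\equiv_x\mathcal V$ such that $red(\mathcal G)$ has more than $n$ states.*

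*Proof.* Suppose this fails for some $n$. Within a class of $\sim$, merge actions that have the same successor sets at all states of the class, and then rename states and actions. This effective normalisation preserves all formulas. It leaves only finitely many structures with at most $n$ states.

Let $F$ be the finite set of those that are equivalent to $\mathcal V$. Then $\mathcal G\equiv_x\mathcal V$ iff $red(\mathcal G)$ has at most $n$ states and its normal form belongs to $F$. This contradicts undecidability. ∎

So the smallest equivalent model cannot be computed, and no algorithm produces an equivalent model whose size is bounded by any function of the optimum. Under the objective semantics, this is so even when the optimum has two states.

Finally, one cannot decide whether a lack of information matters at all.

**Corollary 21.** *Let $\mathcal G^I$ be $\mathcal G$ with $\sim$ replaced by the identity. The following problems are undecidable, even for single-agent structures $\mathcal G$ with one hidden bit.*

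1. *Does $\mathcal G\equiv_{obj}\mathcal G^I$ hold?*
2. *Can the agent enforce the same LTL objectives from the initial states of $\mathcal G$ and $\mathcal G^I$?*

*Proof.* Let $\mathcal G=\mathit{Hide}(\mathcal H_M)$ with two tracks. In $\mathcal G^I$, the map $\rho$ of Lemma 9 also satisfies (C3) at $\iota$. Indeed, state $0$ has only one move, and the agent sees $r$ after the first step. Hence $\mathcal G^I\equiv_{obj}\mathcal T$.

If $M$ does not halt, then $\mathcal G\equiv_{obj}\mathcal T$, so both answers are positive. If $M$ halts, then $\sigma_f$ is not served. By compactness, some LTL formula $\psi_{\sigma_f,n}$, with $\chi_1=p$ and $\chi_0=\neg p$, is enforceable in $\mathcal T$ but not in $\mathcal G$. So both answers are negative. ∎

## 8. Conclusions

For a single agent with imperfect information and perfect recall, ATL\* equivalence is undecidable under both the objective and the subjective semantics, although model checking is decidable. Effective bisimulations in this setting are thus necessarily incomplete, and automatic reduction cannot guarantee small models. For the objective semantics and perfect-information targets, we have located the boundary exactly: equivalence is decidable if and only if the target is narrow.

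**Future Work.** Our results do not address the Hennessy-Milner question of [3] for memoryless strategies. The proof of Theorem 17 uses the absence of past operators, with which a nested formula could recognise the decoy tracks. It does not settle the subjective logic with "yesterday" of [4]. The exact complexity for narrow targets remains to be determined, as does a classification of targets with imperfect information.
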